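# The Cost of a Single Hidden Layer for Łukasiewicz Propositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many units a network with one hidden layer needs in order to approximate a Łukasiewicz proposition of length $L$ uniformly on the unit cube. For every fixed error in $(0,1/2)$ the worst case is $\exp(L^{1+o(1)})$, whereas it is $\exp(L^{1/2+o(1)})$ for the min–max and the product connectives. For errors $\varepsilon$ between $2^{-L}$ and $1/L$ the Łukasiewicz worst case is $(\ln 1/\varepsilon)^{\Theta(L)}$. The lower bounds allow arbitrary weights and arbitrary locally bounded Borel activation functions.

**Keywords.** Feedforward Networks, Łukasiewicz Logic, Lower Bounds, Approximate Rank.

## 1 Introduction

Castro and Trillas [5] showed that, over a bounded set, a network with one hidden layer of ramp units is a linear combination of Łukasiewicz propositions, evaluated at affine transformations of the inputs. They also turned such combinations back into networks. Later work extended the correspondence to other logics and activations [1,19].

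The two translations do not return to the same class. The first starts from one hidden layer, while the second produces as many layers as the proposition requires. By universal approximation [10], one hidden layer suffices for the second translation too, if an error is allowed. We ask how many units this takes.

A squashing function is a non-decreasing $\psi:\mathbb R\to[0,1]$ with limits $0$ and $1$ at $-\infty$ and $+\infty$. An example is the ramp $\phi(t)=\min\{1,\max\{0,t\}\}$. A network with $k$ hidden units computes

$$g(x)=\sum_{j=1}^k\beta_j\,\psi(b_j+w^j\cdot x).\tag{I}$$

The *length* of a proposition is its number of occurrences of variables. Fix $\psi$. Let $N(L,\varepsilon)$ be the least $k$ such that every proposition of length at most $L$ is within $\varepsilon$ of a network (I) on its whole unit cube. Throughout, "within" refers to the uniform distance, and $c,C$ denote positive constants, absolute unless they carry a subscript.

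We will prove that, for fixed $\varepsilon\in(0,1/2)$ and large $L$,

$$\exp\big(c_\varepsilon L/\sqrt{\ln L}\big)\le N(L,\varepsilon)\le\exp(3L\ln\ln L),\tag{II}$$

and that, for large $L$ and $2^{-L}\le\varepsilon\le1/L$,

$$\big(c\ln(1/\varepsilon)\big)^{L/8}\le N(L,\varepsilon)\le\big(C\ln(1/\varepsilon)\big)^{2L}.\tag{III}$$

Both lower bounds come from the complete binary tree of the connective $\neg(P\vee Q)$, in which no variable is repeated. They hold even for *free networks* $\sum_{j=1}^k\sigma_j(w^j\cdot x)$, where each $\sigma_j$ is any locally bounded Borel function.

These bounds have three consequences.

- a) The converse translation of [5, Theorem 3] cannot be confined to one hidden layer at a moderate cost, even with error $0.49$. The tree is computed exactly by $L-1$ ramp nodes with weights $-1$ and biases $1$, but one hidden layer needs $\exp(L^{1-o(1)})$ units.
- b) A square-root law of classical logic fails in Łukasiewicz logic. On Boolean inputs, every proposition of length $L$ is within any fixed positive error of a polynomial of degree $O(\sqrt L)$ [4,14]. Such a polynomial has $\exp(O(\sqrt L\ln L))$ terms, so (II) depends on the intermediate truth values.
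- c) The choice of many-valued logic matters, a question raised at the end of [5]. For the min–max and the product connectives we show that the worst case at fixed error is only $\exp(L^{1/2+o(1)})$.

Exponential lower bounds for one hidden layer are known in other settings. Those of [9,18] use heavy-tailed measures on $\mathbb R^n$, and those of [6,15] use compact domains but restrict the weights. The recent preprint [7] treats arbitrary ridge functions on the cube, through a test which turns each of them into a matrix of rank at most one. Our Lemma 1 is a variant of that principle. These works compare one hidden layer with deeper networks, which may reuse and amplify intermediate values. A proposition pays for both in length, and we know of no earlier lower bound of the form $\exp(L^{1-o(1)})$.

The closest precedent for our mechanism is due to Ambainis et al. [2]. They proved that recognizing balanced words of logarithmic height takes almost linearly many quantum queries. We also use the idea that addition stays hard when partial sums are small. We need it for the rank of matrices, and Lemmas 3 and 4 prove it in that setting with partial sums of order $\sqrt{\ln L}$.

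Section 2 proves the lower bounds. Section 3 proves the upper bounds and treats the other two logics. Section 4 discusses what remains open.

## 2 Some propositions are far from every narrow network

We first fix the propositions and the quantity to be estimated. We write $t_+=\max\{0,t\}$.

**Definition.** Propositions are built from variables by $\wedge,\vee,\neg$. Their truth functions interpret these connectives on $[0,1]$ as

$$s\otimes t=(s+t-1)_+,\qquad s\oplus t=\min\{1,s+t\},\qquad 1-s.$$

We put $P\downarrow Q=\neg(P\vee Q)$, so that $s\downarrow t=(1-s-t)_+$. Let $T_0=p_1$ and

$$T_{H+1}=T_H(p_1,\dots,p_{2^H})\downarrow T_H(p_{2^H+1},\dots,p_{2^{H+1}}).$$

The proposition $T_H$ has length $2^H$, is 1-Lipschitz in each variable, and takes every value in $[0,1]$. For $H\ge1$ we write it as $T_H(x,y)$, where $x$ lists the variables of odd index and $y$ those of even index.

**Remark.** Near the value $1/3$ the connective $\downarrow$ adds:

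$$(\tfrac13+s)\downarrow(\tfrac13+t)=\tfrac13-(s+t)\qquad\text{if }s+t\le\tfrac13.\tag{1}$$

Hence the tree can add many numbers, as long as no partial sum is large.

**Definition.** The *rank* of a real function $G(x,y)$ is the dimension of the span of the functions $G(x,\cdot)$.

We will use the Fejér kernel $K_M$. It is a non-negative trigonometric polynomial of degree $M$, with period 1 and mean 1, and

$$\int_{s\le|t|\le1/2}K_M(t)\,dt\le\frac1{2(M+1)s}.\tag{2}$$

**Lemma 1.** Let $f:[0,1]^n\times[0,1]^n\to[0,1]$ be 1-Lipschitz in each variable and within $\varepsilon$ of a free network with $k$ units. For every $\delta\in(0,1)$, $f$ is within $\varepsilon+\delta$ of a function of rank at most $9kn^3/\delta^2$.

**Proof.** Put $M=\lfloor4n^2/\delta^2\rfloor$. Let $\mathcal T$ be the complex span of the functions $e^{2\pi\mathrm i\,a\cdot x}$ on $[0,1]^n$, where $a\in\{-M,\dots,M\}^n$. Fix $w\in\mathbb R^n$ and let $I=\{i:w_i\ne0\}$. For all but finitely many real $t$,

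$$\int_{[0,1]^n}e^{2\pi\mathrm i(a+tw)\cdot x}dx=\prod_{i\notin I}1_{\{a_i=0\}}\prod_{i\in I}\frac{e^{2\pi\mathrm itw_i}-1}{2\pi\mathrm i(a_i+tw_i)}=E(t)\,p_a(t).$$

Here $p_a$ is a polynomial of degree at most $2Mn$, and

$$E(t)=\prod_{i\in I}\frac{e^{2\pi\mathrm itw_i}-1}{2\pi\mathrm i\prod_{l=-M}^M(l+tw_i)}$$

does not depend on $a$. By linearity we obtain a map from $\mathcal T$ to these polynomials. Its kernel $\mathcal T_w$ has codimension at most $2Mn+1$. If $\tau\in\mathcal T_w$, the image of the measure $\tau(x)dx$ under $x\mapsto w\cdot x$ has zero Fourier transform, so it is zero. Thus $\int\tau(x)\sigma(w\cdot x)dx=0$ for every locally bounded Borel $\sigma$.

Let the network be $g(x,y)=\sum_j\sigma_j(w^j\cdot x+v^j\cdot y)$. The linear map $\tau\mapsto\int\tau(x)g(x,\cdot)dx$ vanishes on $\bigcap_j\mathcal T_{w^j}$. Its image therefore has dimension at most $k(2Mn+1)\le9kn^3/\delta^2$.

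Put $s=\delta/(4n)$, let $\tilde x$ be the point of $[s,1-s]^n$ nearest to $x$, and define

$$G(x,y)=\int_{[0,1]^n}\prod_iK_M(x_i'-\tilde x_i)\;g(x',y)\,dx'.$$

Every $G(x,\cdot)$ lies in that image, which bounds the rank. The kernel is a probability density, so replacing $g$ by $f$ changes the integral by at most $\varepsilon$. By (2), the kernel has mass at least $1-\delta/2$ on $\|x'-\tilde x\|_\infty\le s$. On this set $|f(x',y)-f(x,y)|\le2sn=\delta/2$. Hence $|G-f|\le\varepsilon+\delta$. ∎

In Lemmas 2–6 we fix integers $m\ge2$ and $h\ge1$, and put $n=2^h$ and $R=20m$. Matrices have rows $a$ and columns $b$ in $\{1,\dots,m\}^n$, unless another size is stated. To each pair $(a,b)$ we attach

$$z_i=\big(2(a_i-b_i)+1\big)_+,\qquad z=(z_1,\dots,z_n),\qquad S=\sum_iz_i.$$

The $z_i$ are integers in $[0,2m]$.

We first show that $(-1)^S$ is nearly orthogonal to bounded matrices of low rank, even after a slow modulation. The proof combines the trace norm method [13,16] with the Hilbert matrix, used as in [12]. Oscillating functions of a sum of positive parts also appear in [18].

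**Lemma 2.** There is a probability distribution on the pairs $(a,b)$ such that

$$\Big|\mathbb E\big[(-1)^Se^{\mathrm i\xi\cdot z}G(a,b)\big]\Big|\le2\sqrt r\,\Big(\frac3{\ln m}\Big)^n$$

for every matrix $G$ of rank at most $r$ with entries in $[-2,2]$, and every $\xi\in\mathbb R^n$ with $\|\xi\|_1\le n/m$.

**Proof.** Let $\Gamma$ be the $m\times m$ matrix with entries $\Gamma_{\alpha\beta}=1/(2(\alpha-\beta)+1)$. The number $1/(2l+1)$ is the $l$-th Fourier coefficient of $\frac{\pi\mathrm i}2e^{-\mathrm i\theta/2}$ on $[0,2\pi]$. So $\Gamma$ is a Toeplitz matrix of operator norm at most $\pi/2$. Moreover,

$$Z:=\sum_{\alpha,\beta}|\Gamma_{\alpha\beta}|=\sum_{l=0}^{m-1}\frac{2m-2l-1}{2l+1}=m+2m\sum_{l=1}^{m-1}\frac1{2l+1}\ge m\ln m.$$

Choose the pairs $(a_i,b_i)$ independently, with probabilities $|\Gamma_{a_ib_i}|/Z$.

The integer $z_i$ is odd when $\Gamma_{a_ib_i}>0$ and zero otherwise. Thus $(-1)^{z_i}|\Gamma_{a_ib_i}|=-\Gamma_{a_ib_i}$. Let $\Gamma_i$ be the $m\times m$ matrix with entries $\Gamma_{a_ib_i}e^{\mathrm i\xi_iz_i}$. The entries of $\Gamma_i-\Gamma$ have modulus at most $|\xi_i|$, so $\|\Gamma_i\|\le\pi/2+m|\xi_i|$. By the inequality of the means, the tensor product of the $\Gamma_i$ has norm at most $(\pi/2+1)^n\le3^n$.

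Up to sign, the expectation is $Z^{-n}$ times the entrywise pairing of this tensor product with $G$. The trace norm of $G$ is at most $\sqrt r$ times its Frobenius norm, hence at most $2\sqrt r\,m^n$. The duality of the trace and operator norms gives the bound. ∎

The tree cannot add the $z_i$ directly, because their partial sums are large. We will subtract an offset $u$ and keep only the pairs for which $z-u$ has small partial sums.

**Definition.** The *blocks* are the sets obtained from $\{1,\dots,n\}$ by repeated halving, including the whole set and the singletons. Define a linear map $D:\mathbb R^n\to\mathbb R^n$ by the coordinates

$$D_0v=\frac1R\sum_iv_i,\qquad D_Bv=\frac1{R\sqrt h}\Big(\sum_{i\in B'}v_i-\sum_{i\in B''}v_i\Big),$$

where $B$ runs over the $n-1$ blocks with $|B|\ge2$, and $B',B''$ are the halves of $B$. The rows of $D$ are orthogonal and non-zero, so $D$ is invertible. We call $v$ *balanced* if $Dv\in[-1,1]^n$.

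The next lemma gives a weight that is concentrated on balanced vectors but contains only slow modulations. The factor $\sqrt h$ appears because each index lies in $h$ of the blocks $B$, much as in the binary tree mechanism of [8]. Taking the weight to be a square is borrowed from quantum phase estimation.

**Lemma 3.** There is a function $\rho(s)=\int e^{\mathrm i\omega\cdot s}\kappa(\omega)\,d\omega\ge0$ on $\mathbb R^n$ such that:

1. $\kappa\ge0$ and $\int\kappa\le(3/2)^n$;
2. $\kappa(\omega)=0$ unless $\|D^{\mathsf T}\omega\|_1\le n/m$;
3. the integral of $\rho$ is at least $9/16$ over $[-1,1]^n$, and at most $1/16$ over the complement.

**Proof.** Let $Q(s)=(3/2)^{n/2}\prod_j(1-|s_j|)_+$. Then $\|Q\|_2=1$ and $\|\partial_jQ\|_2^2=3$. We can write $Q(s)=\int e^{\mathrm i\omega\cdot s}q(\omega)d\omega$, where $q$ is non-negative and even in each coordinate, and $\int q=Q(0)=(3/2)^{n/2}$.

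By Plancherel's theorem, $(2\pi)^nq^2$ is a probability density. Under it the coordinates of $\omega$ are uncorrelated, with mean 0 and variance 3. Since

$$(D^{\mathsf T}\omega)_i=\frac{\omega_0}R+\frac1{R\sqrt h}\sum_{B\ni i}\pm\,\omega_B$$

and the sum has $h$ terms, this coordinate has second moment $6/R^2$. By Cauchy–Schwarz, $\|D^{\mathsf T}\omega\|_1^2$ has mean at most $6n^2/R^2$. By Markov's inequality, the complement of

$$\Omega=\{\omega:\|D^{\mathsf T}\omega\|_1\le n/(2m)\}$$

has probability at most $24m^2/R^2<1/16$.

Put $\tilde Q(s)=\int_\Omega e^{\mathrm i\omega\cdot s}q(\omega)d\omega$. This function is real because $\Omega=-\Omega$, and Plancherel's theorem gives $\|Q-\tilde Q\|_2\le1/4$. Take $\rho=\tilde Q^2$. Then $\kappa$ is the convolution of $q1_\Omega$ with itself, which gives 1 and 2. As $Q$ vanishes outside $[-1,1]^n$, the $L^2$ norm of $\tilde Q$ is at least $3/4$ on this cube and at most $1/4$ outside it. This gives 3. ∎

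**Lemma 4.** Suppose that for every $u\in\mathbb R^n$ there is a matrix $G_u$ of rank at most $r$, with entries in $[-2,2]$, such that $(-1)^SG_u(a,b)\ge1/2$ whenever $z-u$ is balanced. Then

$$r\ge\frac1{200}\Big(\frac{\ln m}{36}\Big)^{2n}.$$

**Proof.** Let $\rho^*$ equal $\rho/2$ on $[-1,1]^n$ and $-2\rho$ elsewhere. Given $d\in\mathbb R^n$, put $u=D^{-1}d$. The hypothesis and Lemmas 2 and 3 give

$$\begin{aligned}\mathbb E\,\rho^*(Dz-d)&\le\mathbb E\big[(-1)^SG_u\,\rho(Dz-d)\big]\\&=\int e^{-\mathrm i\omega\cdot d}\,\mathbb E\big[(-1)^SG_u\,e^{\mathrm i(D^{\mathsf T}\omega)\cdot z}\big]\kappa(\omega)\,d\omega\\&\le2\sqrt r\,\Big(\frac9{2\ln m}\Big)^n.\end{aligned}\tag{3}$$

We integrate the two ends of (3) over the box

$$U=\{d:\ |d_0|\le n,\ \ |d_B|\le|B|\text{ for all }B\}.$$

There are $n/2^j$ blocks of size $2^j$, and $\sum_{j=1}^hjn/2^j=2n-h-2$. So the volume of $U$ is $2^n\cdot n\cdot2^{2n-h-2}\le8^n$.

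For every pair $(a,b)$ we have $|D_0z|\le n/10$ and $|D_Bz|\le|B|/10$. Hence $U$ contains $Dz+[-1,1]^n$, and

$$\int_U\rho^*(Dz-d)\,dd\ge\frac12\cdot\frac9{16}-\frac2{16}=\frac5{32}.$$

It follows that $5/32\le2\sqrt r\,(36/\ln m)^n$, which implies the claim. ∎

We now find this addition problem inside the tree.

**Definition.** A *restriction* of $T_H$ is a matrix $T_H(x(a),y(b))$, where $x(\cdot)$ and $y(\cdot)$ are arbitrary maps into the unit cube.

If $T_H$ is within $\varepsilon$ of a function of rank $r$, then each restriction is within $\varepsilon$ of a matrix of rank at most $r$.

**Lemma 5.** Let $0<\lambda\le1/(4R\sqrt h)$. For every $u\in\mathbb R^n$ there is a matrix $A_u$ with the following properties, where $F_{u,\theta}=\phi((\theta-A_u)/\lambda)$ and all operations are entrywise.

1. If $z-u$ is balanced, then $A_u(a,b)=\frac13-(-1)^h\lambda\sum_i(z_i-u_i)$.
2. For $\theta\in[0,1]$, the matrix $(\theta-A_u)_+$ is a restriction of $T_{h+3}$.
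3. If $\lambda=4^{-j}$ for an integer $j$, and $\theta\in[0,2/3]$, then $F_{u,\theta}$ is a restriction of $T_{h+3+2j}$.

**Proof.** Regard $T_{h+2}$ as $T_h$ applied to $n$ copies of $T_2$. Give the $i$-th copy the arguments

$$\tfrac12-\lambda(2a_i+1),\qquad\tfrac12+2\lambda b_i,\qquad0,\qquad1-\phi(\tfrac23-\lambda u_i).$$

They lie in $[0,1]$, and they define a restriction $A_u$ of $T_{h+2}$. The $i$-th copy has the value $(\lambda z_i)\downarrow\phi(\frac23-\lambda u_i)$.

Suppose that $v=z-u$ is balanced. Then $|\sum_{i\in B}v_i|\le R\sqrt h$ for every block $B$. Indeed, this holds for the whole set, and the sums over the halves of $B$ are $\frac12\big(\sum_{i\in B}v_i\pm R\sqrt h\,D_Bv\big)$.

In particular $|\lambda u_i|\le\frac14+2m\lambda\le\frac13$. So the $i$-th copy has the value $\frac13-\lambda v_i$. By (1) and induction, the node above a block $B$ of size $2^l$ has the value $\frac13-(-1)^l\lambda\sum_{i\in B}v_i$. This proves 1.

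For 2, set a second copy of $T_{h+2}$ to the constant value $1-\theta$, and use $A_u\downarrow(1-\theta)=(\theta-A_u)_+$.

For 3, note that $T_2(t,t,t,t)=\phi(4t-1)$ for $t\in[0,1]$, and that $\phi(4\phi(s)-1)=\phi(4s-1)$ for real $s$. By induction,

$$T_{2j}(t,\dots,t)=\phi\Big(\frac{t-(1-\lambda)/3}{\lambda}\Big).$$

Substitute $t=(\theta+(1-\lambda)/3-A_u)_+$, which is a restriction of $T_{h+3}$ by 2. The result is $F_{u,\theta}$. ∎

**Definition.** Put $\eta=1/(8R)$. A matrix $\tilde F$ *imitates* a matrix $F$ if all entries of $\tilde F$ lie in $[-\eta,1+\eta]$, and $|\tilde F-F|\le\eta$ at every entry where $F$ is 0 or 1.

**Lemma 6.** Let $\lambda$ be as in Lemma 5 and let $r\ge1$. Suppose that, for all $u\in\mathbb R^n$ and $\theta\in[\frac1{12},\frac7{12}]$, the matrix $F_{u,\theta}$ is imitated by a matrix of rank at most $r$. Then

$$r\ge\frac1{10^4m}\Big(\frac{\ln m}{36}\Big)^{2n}.$$

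**Proof.** Fix $u$ and put $\gamma=\frac13+(-1)^h\lambda\sum_iu_i$. Let $\theta_1<\dots<\theta_J$ be the points of $\gamma+\lambda\mathbb Z$ in $[\frac13-\lambda R,\frac13+\lambda R]$. They lie in $[\frac1{12},\frac7{12}]$, and $J\le2R+1$. Define

$$\Lambda(t)=(-1)^J+2\sum_{l=2}^J(-1)^{l-1}\phi\Big(\frac{\theta_l-t}\lambda\Big).$$

This function equals $(-1)^l$ at $\theta_l$, is linear between consecutive points, and is constant on each side of $[\theta_1,\theta_J]$. So $|\Lambda|\le1$ everywhere.

If $z-u$ is balanced, then $A_u=\gamma-(-1)^h\lambda S$ is one of the $\theta_l$. At such pairs every $F_{u,\theta_l}$ is 0 or 1, and $\Lambda(A_u)=\pm(-1)^S$, with a sign that depends only on $u$.

In the expression for $\pm\Lambda(A_u)$, replace each $F_{u,\theta_l}$ by its imitation, and call the result $G_u$. Its rank is at most $2Rr+1\le41mr$. When $z-u$ is balanced, $G_u$ differs from $(-1)^S$ by at most $4R\eta=1/2$.

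At an arbitrary pair, at most one $F_{u,\theta_l}$ lies strictly between 0 and 1. Its imitation is within $\eta$ of some number in $[0,1]$. By moving $t$ inside $[\theta_{l-1},\theta_l]$ we can give the $l$-th ramp that value without changing the other ramps. So $G_u$ is within $1/2$ of a value of $\pm\Lambda$, and $|G_u|\le3/2$. Lemma 4 now applies. ∎

The lower bounds follow.

**Theorem 1.** Fix $\varepsilon\in(0,1/2)$ and let $L=2^H$ be sufficiently large. Every function within $\varepsilon$ of $T_H$ on $[0,1]^L$ has rank at least $\exp(c_\varepsilon L/\sqrt{\ln L})$.

**Proof.** Take $m=\lceil e^{72}\rceil$, so that $R$ and $\eta$ are absolute constants. Let $j$ be the least integer with $4^j\ge4R\sqrt H$. Put $\lambda=4^{-j}$ and $h=H-3-2j$. For large $H$ we have $h\ge1$, and

$$n=\frac L{8\cdot4^j}\ge\frac L{128R\sqrt H}.$$

By the Weierstrass theorem, there is a polynomial $p$ within $\eta$ of $\phi((t-\varepsilon)/(1-2\varepsilon))$ on $[-1,2]$. Its degree depends only on $\varepsilon$.

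Suppose that $T_H$ is within $\varepsilon$ of a function of rank $r$. By part 3 of Lemma 5, each $F_{u,\theta}$ in Lemma 6 is within $\varepsilon$ of a matrix $G$ of rank at most $r$. Applying $p$ to the entries of $G$ gives an imitation of $F_{u,\theta}$. The entrywise $l$-th power of $G$ has rank at most $r^l$, so the imitation has rank at most $(r+1)^{\deg p}$. Lemma 6 gives $(r+1)^{\deg p}\ge4^n/(10^4m)$, and the theorem follows. ∎

**Theorem 1 bis. (Network version).** Fix $\varepsilon\in(0,1/2)$ and let $L=2^H$ be sufficiently large. Every free network within $\varepsilon$ of $T_H$ on $[0,1]^L$ has at least $\exp(c_\varepsilon L/\sqrt{\ln L})$ units.

**Proof.** Apply Lemma 1 with $\delta=(1/2-\varepsilon)/2$, and then Theorem 1 with error $\varepsilon+\delta$. The factor polynomial in $L$ is absorbed by decreasing $c_\varepsilon$. ∎

For smaller errors the top $2j$ levels of the tree are unnecessary, and $m$ can grow.

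**Theorem 2.** There is $c>0$ such that, if $L=2^H\ge16$ and $0<\varepsilon\le c/\sqrt H$, every free network within $\varepsilon$ of $T_H$ on $[0,1]^L$ has at least

$$\varepsilon^3\Big(c\ln\frac1{\varepsilon\sqrt H}\Big)^{L/4}$$

units.

**Proof.** Take $h=H-3$, $m=\lfloor(51200\,\varepsilon\sqrt H)^{-1/2}\rfloor$ and $\lambda=1/(4R\sqrt H)$. If $c$ is small, then $2\le m\le1/\varepsilon$ and $\ln m\ge\frac13\ln\frac1{\varepsilon\sqrt H}$.

Let the network have $k$ units. By Lemma 1, $T_H$ is within $2\varepsilon$ of a function of rank at most $r=2kL^3/\varepsilon^2$. For $\theta\in[\frac1{12},\frac7{12}]$,

$$F_{u,\theta}=\frac{(\theta-A_u)_+-(\theta-\lambda-A_u)_+}\lambda,$$

and both terms of the numerator are restrictions of $T_H$. So $F_{u,\theta}$ is within $4\varepsilon/\lambda$ of a matrix of rank at most $2r$. The choice of $m$ gives $128R^2\varepsilon\sqrt H\le1$, that is, $4\varepsilon/\lambda\le\eta$. By Lemma 6 with $2n=L/4$,

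$$k\ge\frac{\varepsilon^3}{4\cdot10^4L^3}\Big(\frac{\ln m}{36}\Big)^{L/4}.$$

Decreasing $c$ absorbs the denominator. ∎

## 3 Every proposition is close to a wide network

We pass through sums of cosines.

**Definition.** A *cosine sum of type $(V,W)$* over $\mathbb K\subseteq\mathbb R^n$ is a finite sum $\sum_lc_l\cos\ell_l(x)$, where $\sum_l|c_l|\le V$ and each $\ell_l$ is an affine function mapping $\mathbb K$ into an interval of length $W$.

The product of sums of types $(V,W)$ and $(V',W')$ has type $(VV',W+W')$.

The next proof treats a proposition as a decision tree with noisy tests. It sums over the branches, as in the Fourier estimate for decision trees in [11].

**Lemma 7.** Let $P$ have length $L$ and let $0<\varepsilon\le1/2$. Over the unit cube, $P$ is within $\varepsilon$ of a cosine sum of type

$$\Big(\varepsilon^{-1}\big(C\ln(L/\varepsilon)\big)^L,\ (L/\varepsilon)^C\Big).$$

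**Proof.** By De Morgan's laws we may assume that $P$ uses only negations and $L-1$ disjunctions. Put $\delta=\varepsilon/(2L)$ and $M=\lceil64L^2/\varepsilon^3\rceil$. Let

$$\chi(s)=\frac12+\frac2\pi\sum_{1\le l\le M,\ l\text{ odd}}\Big(1-\frac l{M+1}\Big)\frac{\sin(\pi ls/4)}l.$$

This is the Fejér mean of the function of period 8 which is 1 on $(0,4)$ and 0 on $(-4,0)$. So $0\le\chi\le1$, and (2) gives

$$|\chi(s)-1_{\{s>0\}}|\le\frac4{(M+1)\delta}\le\frac{\varepsilon^2}{8L}\qquad\text{for }\delta\le|s|\le2.\tag{4}$$

Fix $x$ in the cube. We assign an affine function to each subformula, from the leaves upwards. A variable receives its coordinate function, and a negation turns $\ell$ into $1-\ell$. At a disjunction whose arguments have received $\ell_1$ and $\ell_2$, put $s=\ell_1+\ell_2-1$. Assign the constant 1 with probability $\chi(s(x))$, and assign $\ell_1+\ell_2$ otherwise.

Call this step *good* if the assigned function, at $x$, is within $\delta$ of $\min\{1,\ell_1(x)+\ell_2(x)\}$. As long as all steps are good, the error at a subformula is at most $\delta$ times its number of disjunctions. In particular $|s(x)|\le2$ at the next step. That step is certainly good if $|s(x)|<\delta$, and otherwise (4) bounds its probability of failure. So with probability at least $1-\varepsilon^2/8$, the function $\ell$ assigned to $P$ satisfies $|\ell(x)-P(x)|\le\varepsilon/2$.

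Let $g(x)$ be the expectation of $\varepsilon^{-1}\sin(\varepsilon\ell(x))$. When all steps are good, this quantity differs from $P(x)$ by at most $\varepsilon/2+\varepsilon^2(5/4)^3/6\le3\varepsilon/4$. It always differs from $P(x)$ by at most $2/\varepsilon$. Hence $|g(x)-P(x)|\le\varepsilon$.

Now write $g$ as a sum over the $2^{L-1}$ sequences of choices. For a fixed sequence, the affine functions do not depend on the point $x$, and each varies by at most $L$ over the cube. The corresponding term is $\varepsilon^{-1}\sin(\varepsilon\ell)$ times $L-1$ factors of the form $\chi(s)$ or $1-\chi(s)$. Each such factor has type $(2+\ln M,\,ML)$. So $g$ has type $(\varepsilon^{-1}(4+2\ln M)^{L-1},\,ML^2)$. ∎

The following sampling argument is due to Barron [3]. It uses the sharp form of the Vapnik–Chervonenkis theorem [17]: for every probability measure on $\mathbb R^d$ and every $\zeta\in(0,1)$, some list of at most $Cd/\zeta^2$ points has empirical measure within $\zeta$ of it on all open or closed half-spaces.

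**Lemma 8.** Let $V,W\ge1$ and $0<\varepsilon\le1$, and let $\psi$ be a squashing function. Every cosine sum of type $(V,W)$ over $\mathbb K\subseteq\mathbb R^n$ is within $\varepsilon$, over $\mathbb K$, of a network (I) with at most $CnV^2W^2/\varepsilon^2$ units.

**Proof.** Divide an interval of length $W$ by equally spaced points $s_0<s_1<\cdots$, and consider

$$\cos(s_0)\,\psi\big(K(s-s_0+1)\big)+\sum_{l\ge1}(\cos s_l-\cos s_{l-1})\,\psi\big(K(s-s_l)\big).$$

The absolute values of its coefficients sum to at most $1+W$. For large $K$ it differs from $\cos s$ on the interval by at most three times the spacing. Hence the cosine sum is within $\varepsilon/2$ of a network with $\sum|\beta_j|\le2VW$.

Separate the positive and the negative $\beta_j$. Each part is a multiple of $\mathbb E\,\psi(b+w\cdot x)$ for a random point $(w,b)\in\mathbb R^{n+1}$. We have $\psi(s)=\int_0^11_{\{\psi(s)>t\}}dt$, and for fixed $x$ and $t\in(0,1)$ the set $\{(w,b):\psi(b+w\cdot x)>t\}$ is a half-space. Replace the two distributions by empirical measures with $\zeta=\varepsilon/(4VW)$. The output changes by at most $\varepsilon/2$ at every $x$. ∎

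This gives a one-layer counterpart of [5, Theorem 3].

**Theorem 3.** Let $\mathbb K\subseteq\mathbb R^n$, and let $f(x)=\sum_j\beta_jP_j(t_j(x))$ be a finite sum with $\sum_j|\beta_j|\le1$. Suppose that each $P_j$ has length at most $L$ and each $t_j$ is an affine map sending $\mathbb K$ into the unit cube of $P_j$. For every squashing function and every $\varepsilon\in(0,1/2]$, $f$ is within $\varepsilon$, over $\mathbb K$, of a network (I) with at most

$$n\,(L/\varepsilon)^C\big(C\ln(L/\varepsilon)\big)^{2L}$$

units.

**Proof.** Apply Lemma 7 with error $\varepsilon/2$ to each $P_j$. Composing with $t_j$ and summing with the coefficients $\beta_j$ preserves the type. Then apply Lemma 8 with error $\varepsilon/2$. ∎

**Corollary 1.** For every squashing function, (II) holds for fixed $\varepsilon\in(0,1/2)$ and large $L$, and (III) holds for large $L$ and $2^{-L}\le\varepsilon\le1/L$.

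**Proof.** A proposition of length at most $L$ has at most $L$ variables. For $\varepsilon\ge2^{-L}$ the factor $L(L/\varepsilon)^C$ is at most exponential in $L$. So Theorem 3 gives $N(L,\varepsilon)\le(C\ln(L/\varepsilon))^{2L}$, and both upper bounds follow.

For the lower bounds take $T_H$ with $L/2<2^H\le L$. Theorem 1 bis gives (II). Theorem 2 gives (III), since in that range $\varepsilon^3\ge8^{-L}$ and $\ln\frac1{\varepsilon\sqrt H}\ge\frac12\ln\frac1\varepsilon$. ∎

We finally compare two other interpretations of the same formulas. Both keep the negation $1-s$. The *min–max* connectives read $\wedge,\vee$ as $\min,\max$. The *product* connectives read them as $st$ and $s+t-st$.

**Theorem 4.** Let $N'(L,\varepsilon)$ be defined like $N(L,\varepsilon)$, with either the min–max or the product connectives. For fixed $\varepsilon\in(0,1/2)$ and large $L$,

$$\exp(c_\varepsilon\sqrt L)\le N'(L,\varepsilon)\le\exp(C_\varepsilon\sqrt L\ln L).$$

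**Proof.** For the upper bound, move the negations to the variables and rename each occurrence of a literal as a new variable. Undoing this is an affine substitution, which preserves the form (I). So we may assume that the formula has no negations and $L$ distinct variables.

Let $f_0$ be its Boolean function. By [14] and [4], there is a multilinear polynomial $\sum_Ic_I\prod_{i\in I}x_i$ of degree $d\le C_\varepsilon\sqrt L$ which, on $\{0,1\}^L$, takes values in $[0,1]$ and is within $\varepsilon/3$ of $f_0$. Möbius inversion gives $|c_I|\le2^{|I|}$. Hence $\sum|c_I|\le V_0:=(2L+1)^d$. Put $\varepsilon'=\varepsilon/(3V_0)$.

With the product connectives, the truth function is $\mathbb Ef_0(X)$ for independent bits $X_i$ of means $x_i$. It is therefore within $\varepsilon/3$ of $\sum c_I\prod_{i\in I}x_i$. On $[0,1]$,

$$t=\frac12-\frac4{\pi^2}\sum_{l\ge1\text{ odd}}\frac{\cos\pi lt}{l^2}.$$

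Truncating at $M=\lceil d/\varepsilon'\rceil$ shows that each monomial is within $\varepsilon'$ of a cosine sum of type $(1,\pi Md)$.

With the min–max connectives, the truth function is $\mathbb Ef_0(X)$ for $X_i=1_{\{x_i>t\}}$, with a single $t$ uniform in $[0,1]$. It is therefore within $\varepsilon/3$ of $\sum c_I\min_{i\in I}x_i$, where the empty minimum is 1. Since $\min\{s,t\}=s\otimes((1-s)\oplus t)$, each non-empty minimum is a Łukasiewicz proposition of length at most $2d$. Apply Lemma 7 to it with error $\varepsilon'$.

In both cases the truth function is within $2\varepsilon/3$ of a cosine sum with $V,W\le\exp(C_\varepsilon\sqrt L\ln L)$. Lemma 8 completes the upper bound.

For the lower bound take $\bigvee_{i\le n}(x_i\wedge y_i)$ with $n=\lfloor L/2\rfloor$. In both interpretations it is 1-Lipschitz in each variable, and on Boolean inputs it is the set intersection matrix. Every matrix within a fixed error less than $1/2$ of that matrix has rank $\exp(\Omega(\sqrt n))$ ([13], see also [16]). Lemma 1 with $\delta=(1/2-\varepsilon)/2$ gives the claim. ∎

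## 4 Discussion and Concluding Remarks

The results of Section 2 show that depth is an essential part of an efficient translation from propositions to networks. The reason is identity (1). Łukasiewicz connectives add without repeating a variable, and the unit interval has room for a hard sum of about $L/\sqrt{\ln L}$ terms.

Theorem 1 concerns rank, so it applies to other approximators as well. For example, a polynomial of degree $d$ has rank at most $(L+1)^d$. Approximating $T_H$ within $1/3$ on $[0,1]^L$ therefore needs degree $\Omega(L/(\ln L)^{3/2})$, although degree $O(\sqrt L)$ suffices on $\{0,1\}^L$.

Section 3 shows that the lower bounds leave little room. The order of $\ln N(L,\varepsilon)$ is determined for $2^{-L}\le\varepsilon\le1/L$. For fixed error we have determined only the exponent of $L$, and the gap between $L/\sqrt{\ln L}$ and $L\ln\ln L$ remains open. We have made no effort to optimize the constants, so the lower bounds are of asymptotic interest only.

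All our statements concern uniform approximation. The proof uses inputs with small partial sums, and it does not settle the cost of approximation in mean under Lebesgue measure. It would also be interesting to know whether some continuous t-norm has an exponent strictly between the values $1/2$ and $1$ found here.
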